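# INFORMATION, DOMINANCE AND THE IDENTIFICATION OF UNSTABLE LINEAR SYSTEMS ON FINITE MODEL SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A time-invariant linear Gaussian system is identified on a finite set of constant-gain predictor models, none of which need be correct. For stationary ergodic residuals, Baram proved that maximum likelihood and Bayesian estimates converge to the model closest to the system in information, provided that this model is unique.

We remove every stability requirement from the system and from the predictors. Unit and explosive roots of any multiplicity are allowed. We assume that the initial state is zero-mean Gaussian and reachable and, for necessity only, that no two models are spectrally indistinguishable. The estimates then converge in probability to a given model if and only if that model *dominates* every other one. Dominance is an explicit test on finitely many matrices.

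The convergence is almost sure outside an explicit class of degenerate cases. Within that class it is almost sure off a set of times of density zero, and full almost sure convergence can depend on whether the argument of a pole is a rational multiple of π. Being closest in information remains necessary but is no longer sufficient: the estimates may oscillate forever or settle on a random model.

# CHAPTER I. INTRODUCTION

A common way to identify a dynamic system is to run several candidate predictors on its output and compare their likelihoods. Usually none of the candidates is exact. One then wants to know whether the comparison settles on a candidate, and on which one.

With ergodic residuals, a log-likelihood ratio behaves like its mean, which is the information favoring one model against the other. With an unstable system and inexact models, the residuals typically grow. The fluctuations of the ratio can then be as large as its mean, so the information alone cannot decide the outcome. This paper determines what does.

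## 1.1 Historical Review

Berk [1966] showed for independent observations that a posterior on an incorrect family concentrates near the Kullback–Leibler minimizers, and that it need not converge when there are several. Baram [1976, Theorem 5.2] proved the corresponding result for finite sets of linear Gaussian models; see also Baram and Sandell [1978]. He assumed steady state, ergodic residuals and a unique closest model. His is the theorem improved here.

Later work enlarged the model sets but kept a form of stability. Ljung [1978] assumed exponentially stable data generation, and Douc and Moulines [2012] assumed stationary ergodic data. Shalizi [2009] assumed that normalized log-likelihood ratios converge to deterministic rates. Hassani, Pascoal and Aguiar [2013] treated open-loop unstable plants with a stabilizing controller in the loop.

For unstable autoregressions there is an extensive theory of least squares and order selection (Lai and Wei [1983], Chan and Wei [1988], Nielsen [2006]). For finite model sets, Chatzikiriakos and Iannelli [2024] showed that stability is unnecessary when the state is observed and the set contains the true system.

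The closest recent work is Chatzikiriakos and Iannelli [2026], on fully observed systems outside the model set. They bound the probability that exponential weighting misses the closest model. Their admissible learning rate shrinks as the system becomes unstable, because the relevant quadratic form is indefinite, and they ask whether this dependence can be avoided. We know of no earlier necessary and sufficient condition for convergence with an unstable system outside the model set.

Three of our tools are borrowed. Lemma 3.1 uses the path-independence argument for lossless systems (Willems and Trentelman [1998]). The separate scaling of stable, unit and explosive modes follows Lai and Wei [1983] and Chan and Wei [1988]. Lemma 3.4 adapts the comparison of Toeplitz and circulant forms (Gray [2006]).

## 1.2 Organization and Results

Chapter II states the problem, the condition (c2.1) on the initial state and the distinguishability condition (c2.2).

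Chapter III splits the log-likelihood ratio into a spectral part and a quadratic function of the terminal state. Dominance is defined by the leading terms of these two parts.

Chapter IV contains the main result, Theorem 4.1. Under (c2.1) and (c2.2), dominance is necessary and sufficient for convergence in probability to a fixed model. The same holds for almost sure convergence, unless a pair of models is *exceptional* in the sense of section 3.3. We do not decide almost sure convergence for exceptional pairs.

Chapter V recovers Baram's theorem and reduces dominance to one matrix inequality when the leading pole coefficients do not cancel. Its examples show that the closest model need not be selected. One of them answers the question of Chatzikiriakos and Iannelli: for some unit-root and explosive systems, no choice of learning rate makes exponential weighting converge to the closest model.

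# CHAPTER II. PRELIMINARIES: MODELS, ESTIMATES AND GAUSSIAN POLYNOMIALS

This chapter fixes the setting and collects the probabilistic facts used later. The letters $C$ and $\varepsilon$ denote positive constants that do not depend on $n$ and may change from line to line. An asterisk superscript denotes the conjugate transpose.

## 2.1 Models, Densities and Estimates

The observations are generated by

$$x_{t+1}=F_*x_t+G_*w_t,\qquad z_t=H_*x_t+J_*w_t,\qquad t\ge0. \tag{2.1}$$

The $w_t$ are independent standard Gaussian vectors, containing both process and measurement noise.

Each model $j$ in a finite set $S$ consists of a matrix $\Sigma_j\succ0$ and a predictor

$$\hat x_{j,t+1}=F_j\hat x_{j,t}+K_j(z_t-H_j\hat x_{j,t}).$$

Its likelihood $f_j(z^n)$ is the product over $0\le t<n$ of the $N(H_j\hat x_{j,t},\Sigma_j)$ densities at $z_t$. Steady-state Kalman filters are the standard example, but the matrices are arbitrary.

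Let $e_{j,t}=\Sigma_j^{-1/2}(z_t-H_j\hat x_{j,t})$, and let $W_j(\zeta)$ be the proper rational transfer matrix from $w$ to $e_j$. For a pair $(k,j)$ put

$$\Lambda_n=\Lambda_n(k;j)=2\log\frac{f_k(z^n)}{f_j(z^n)}=cn+\sum_{t<n}\big(|e_{j,t}|^2-|e_{k,t}|^2\big),\qquad c=\log\frac{\det\Sigma_j}{\det\Sigma_k}. \tag{2.2}$$

Then $\frac12\mathbb E\Lambda_n$ is the accumulated information favoring $k$ against $j$. Also put

$$\Pi(\omega)=W_j(e^{i\omega})^*W_j(e^{i\omega})-W_k(e^{i\omega})^*W_k(e^{i\omega}).$$

The system and the predictors together form one linear system with input $w$ and outputs $e_j$, $j\in S$. We use two conditions.

**(c2.1)** In this or some other finite-dimensional realization of the residuals, the initial state is zero-mean Gaussian, is independent of $(w_t)_{t\ge0}$, and lies in the reachable subspace.

**(c2.2)** For each pair $j\ne k$, $\Pi$ is not identically zero.

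Condition (c2.1) holds for a start from rest and for a stable system in steady state. If the joint system is controllable, it holds for every initial covariance. Condition (c2.2) holds if the transfer matrix of (2.1) has full row rank and the models have distinct spectral densities.

Under (c2.1) the initial state can be produced from rest by finitely many inputs $w_t$, $t<0$, which are linear in a standard Gaussian vector $\xi$. Hence

$$\Lambda_n=cn+Q_n(v),\qquad v=(\xi,w_0,\dots,w_{n-1}),$$

where $Q_n$ is a real quadratic form. We identify forms with their matrices and extend $Q_n$ to complex $v$ as a Hermitian form. This does not change its eigenvalues.

Given positive prior probabilities, let $\pi_n(j)\propto\pi_0(j)f_j(z^n)$. The maximum likelihood (ML) estimate maximizes $f_j(z^n)$. The maximum *a posteriori* (MAP) estimate maximizes $\pi_n(j)$. If the models are labelled by distinct vectors $s_j$, the least squares (LS) estimate is $\sum_js_j\pi_n(j)$. For this estimate, convergence to $k$ means convergence to $s_k$.

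## 2.2 Gaussian Polynomials of Degree Two

Let $\rho\ne0$ be a real polynomial of degree at most two in a standard Gaussian vector, and let $\|\rho\|_2=(\mathbb E\rho^2)^{1/2}$. There is an absolute constant $C$ such that, for all $x>0$,

$$\Pr(|\rho|>x\|\rho\|_2)\le Ce^{-x/C}, \tag{2.3}$$

$$\Pr(|\rho|\le x\|\rho\|_2)\le C\sqrt x. \tag{2.4}$$

See Janson [1997, Theorem 6.7] and Carbery and Wright [2001, Theorem 8], respectively. A Hermitian form $T$ with Frobenius norm $\|T\|_F$ satisfies

$$\mathbb E\,T(v)=\operatorname{tr}T,\qquad \operatorname{Var}T(v)\le2\|T\|_F^2, \tag{2.5}$$

with equality when $T$ is real.

**Lemma 2.1**

Let $\rho$ be a constant plus a real quadratic form in a standard Gaussian vector. Then $\Pr(\rho\le\mathbb E\rho)\ge1/60$. If the form has an eigenvalue $-b<0$ and $\mathbb E\rho\le ab$ with $a\ge0$, then

$$\Pr(\rho\le-b)\ge\tfrac1{60}\Pr(\chi_1^2\ge a+2).$$

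**Proof**

Write $\rho_0=\rho-\mathbb E\rho=\sum a_i(g_i^2-1)$ with independent standard Gaussian $g_i$. We may assume $\rho_0\ne0$. Then

$$\mathbb E\rho_0^4=3\|\rho_0\|_2^4+48\sum a_i^4\le15\|\rho_0\|_2^4.$$

Hölder's inequality gives $\mathbb E|\rho_0|\ge\|\rho_0\|_2/\sqrt{15}$. Also $\frac12\mathbb E|\rho_0|=\mathbb E\rho_0^-\le\|\rho_0\|_2\Pr(\rho_0<0)^{1/2}$. This proves the first claim.

For the second, write $\rho=-bg^2+\rho'$ with $\rho'$ independent of $g$. Then $\mathbb E\rho'\le(a+1)b$. The independent events $\rho'\le\mathbb E\rho'$ and $g^2\ge a+2$ together imply $\rho\le-b$. ■

# CHAPTER III. DOMINANCE

Throughout this chapter (c2.1) holds and a pair $(k,j)$ is fixed. We decompose $Q_n$, estimate the pieces, and then define the test.

## 3.1 The Spectral Part and the Terminal Part

Let $m$ be the highest order of a pole of $\Pi$ on the unit circle, with $m=0$ if there is none. For $\lambda=e^{i\theta}$ and $p\ge1$ put

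$$g_{\lambda,2p}(\omega)=|e^{i\omega}-\lambda|^{-2p},\qquad g_{\lambda,2p-1}(\omega)=\sin(\omega-\theta)\,|e^{i\omega}-\lambda|^{-2p}.$$

The function $g_{\lambda,\nu}$ is real and rational in $e^{i\omega}$. Its only pole on the circle is at $\theta$, where it is asymptotic to $(\omega-\theta)^{-\nu}$. Removing the poles of $\Pi$ one order at a time gives

$$\Pi=\sum_\lambda\sum_{\nu=1}^mM_{\lambda,\nu}\,g_{\lambda,\nu}+\Psi+\Psi^*. \tag{3.1}$$

The $M_{\lambda,\nu}$ are uniquely determined Hermitian matrices. The matrix $\Psi(\zeta)$ is proper and rational, with poles in the open unit disc. It is the causal half of the Fourier series of the remainder. When $m=0$ we put

$$\delta=c+\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}\Pi(\omega)\,d\omega. \tag{3.2}$$

For each pole $\lambda$ of $W_j$, $W_k$ or $\Psi$, let $d_\lambda$ be its highest order in these three matrices. Define $u_{\lambda,0}=w$ and $u_{\lambda,p}=(\zeta-\lambda)^{-p}w$, that is,

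$$u_{\lambda,p,t+1}=\lambda u_{\lambda,p,t}+u_{\lambda,p-1,t},\qquad 1\le p\le d_\lambda.$$

These recursions start from rest before the inputs that produce the initial state. We call $p$ the *level* of $u_{\lambda,p}$. We call this coordinate stable, unit or explosive according as $|\lambda|<1$, $|\lambda|=1$ or $|\lambda|>1$.

Stack the coordinates with $p\ge1$ into $X_t$. Then $X_{t+1}=AX_t+Bw_t$, and $X_0$ is linear in $\xi$. The matrix $A$ has diagonal blocks $\lambda I+U$, where $U$ moves each level to the next. The pair $(A,B)$ is controllable, since each block is controllable and the $\lambda$ are distinct. By partial fractions, $e_{j,t}$, $e_{k,t}$ and $(\Psi w)_t$ are linear functions of $(X_t,w_t)$.

Since $M_{\lambda,\nu}=0$ for $\nu>2d_\lambda$, we can define the forms

$$T_n^{(0)}=\sum_{t<n}2\operatorname{Re}w_t^*(\Psi w)_t,\qquad T_n^{(2p)}=\sum_{t<n}\sum_{|\lambda|=1}u_{\lambda,p,t}^*M_{\lambda,2p}\,u_{\lambda,p,t},$$

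$$T_n^{(2p-1)}=\sum_{t<n}\sum_{|\lambda|=1}\operatorname{Im}\big(\bar\lambda\,u_{\lambda,p,t}^*M_{\lambda,2p-1}\,u_{\lambda,p-1,t}\big).$$

**Lemma 3.1**

Let $\varphi(X_t,w_t)$ be the $t$-th summand of $Q_n-\sum_{\nu=0}^mT_n^{(\nu)}$. There is a unique Hermitian matrix $P$ such that

$$\varphi(X,w)=(AX+Bw)^*P(AX+Bw)-X^*PX\quad\text{for all }X,w. \tag{3.3}$$

Consequently,

$$Q_n=\sum_{\nu=0}^mT_n^{(\nu)}+X_n^*PX_n-X_0^*PX_0.$$

**Proof**

Consider a complex input of finite length that takes the state from $0$ back to $0$. All signals then have finite support. Apply Parseval's identity, using $\operatorname{Im}\bar\lambda(e^{i\omega}-\lambda)=\sin(\omega-\theta)$. By (3.1), the sum of $\varphi$ along this path is zero.

By controllability, every state $X$ can be reached from $0$ and returned to $0$. Appending one fixed return path shows that the sum of $\varphi$ along a path from $0$ to $X$ depends only on $X$. The path can be chosen linearly in $X$, so this sum is a Hermitian form $X^*PX$. Extending the path by one step gives (3.3). Conversely, summing (3.3) along paths from $0$ determines $P$. ■

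## 3.2 Orders of Magnitude

Let $D_n$ be block diagonal. Its block at $\lambda$ is

- $I$, if $|\lambda|<1$;
- multiplication of level $p$ by $n^{p-1/2}$, if $|\lambda|=1$;
- $|\lambda|^n(I+U/\lambda)^n$, if $|\lambda|>1$.

Let $\Theta$ multiply each explosive block by $\lambda/|\lambda|$ and leave the other blocks fixed. On the explosive coordinates, $A^n=D_n\Theta^n$. Put $Y_n=D_n^{-1}X_n$.

The matrix $D_n^*PD_n$ is a finite sum of terms $r^nn^\kappa\Delta_{r,\kappa}$, with $r\ge1$, $\kappa\in\{0,\frac12,1,\dots\}$ and Hermitian coefficients. Among the nonzero terms choose the largest $r$, and for that $r$ the largest $\kappa$. From now on $r$ denotes this value, and

$$\sigma_n=r^nn^\kappa,\qquad\Delta=\Delta_{r,\kappa}.$$

If $P=0$, put $r=\sigma_n=1$ and $\Delta=0$.

A nonzero block of $P$ in an explosive row produces an exponentially growing term. Hence $P$ vanishes in all explosive rows and columns when $r=1$.

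**Lemma 3.2**

For all large $n$, $|Y_n|\le C|v|$, and every vector $y$ is the value of $Y_n$ for some complex input with $\xi=0$ and $|v|\le C|y|$. In particular, $\varepsilon I\preceq\mathbb EY_nY_n^*\preceq CI$. The contribution of any fixed coordinate of $v$ to the non-explosive part of $Y_n$ tends to zero.

**Proof**

Consider the Gram matrix of the rows of the map $(w_0,\dots,w_{n-1})\mapsto Y_n$.

Its stable block tends to a controllability Gramian, which is positive definite.

Let the subscript $e$ denote the explosive part. The explosive block is unitarily equivalent, through $\Theta^n$, to

$$\sum_{s<n}A_e^{-1-s}B_eB_e^*(A_e^{-1-s})^*.$$

This also has a positive definite limit.

The coefficient of $w_s$ in $u_{\lambda,p,n}$ is $\binom{n-1-s}{p-1}\lambda^{n-s-p}$. For two different unit poles, summation by parts shows that the scaled inner products tend to zero. For a single unit pole, the limit between levels $p$ and $p'$ is the identity matrix times

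$$\frac{\lambda^{p'-p}}{(p-1)!\,(p'-1)!\,(p+p'-1)}.$$

These numbers form the Gram matrix of nonzero multiples of $1,x,x^2,\dots$ in $L^2[0,1]$, which is positive definite.

The stable rows decay geometrically away from $s=n$. The explosive rows decay geometrically away from $s=0$. The unit rows have entries $O(n^{-1/2})$. Inner products between the three groups therefore tend to zero, and the whole Gram matrix lies between $\varepsilon I$ and $CI$.

Finally, the contribution $D_n^{-1}A^nX_0$ of $\xi$ is bounded, and its non-explosive part tends to zero. The last assertion, for a fixed $w_s$, follows from the description of the rows. ■

Lemmas 3.1 and 3.2 give

$$\Lambda_n=cn+\sum_{\nu=0}^mT_n^{(\nu)}+\sigma_nY_n^*\Delta Y_n+R_n. \tag{3.4}$$

Here $R_n$ is a form of bounded rank, and its operator and $L^2$ norms are $O(1+\sigma_nn^{-1/2})$.

**Lemma 3.3**

For $\nu\ge1$, the operator and $L^2$ norms of $T_n^{(\nu)}$ are $O(n^\nu)$, and each fixed column of its matrix has norm $O(n^{\nu-1/2})$. The form $T_n^{(0)}$ has operator norm $O(1)$ and $L^2$ norm $O(n)$. If $m=0$, then

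$$\|cn+T_n^{(0)}-\delta n\|_2=O(\sqrt n).$$

**Proof**

For a unit pole $\lambda$, let $V_p$ map $v$ to $(u_{\lambda,p,t})_{0\le t<n}$. For $p\ge1$ its entries are $O(n^{p-1})$. Its columns therefore have norm $O(n^{p-1/2})$, and

$$\|V_p\|\le\|V_p\|_F=O(n^p). \tag{3.5}$$

The matrix of $T_n^{(\nu)}$ is a combination of the products $V_p^*MV_p$ when $\nu=2p$. When $\nu=2p-1$, it is a combination of the products $V_p^*MV_{p-1}$ and their adjoints. For $\nu\ge2$, all claims follow from these bounds and (2.5).

For $\nu=1$ we have $\|V_0\|=1$, so the Frobenius norm is $O(n)$. The trace is zero, because $u_{\lambda,1,t}$ is independent of $w_t$. A fixed column of $V_0^*MV_1$ is $O(\sqrt n)$. A fixed column of $V_1^*MV_0$ is bounded, since it involves only fixed rows of $V_1$.

Stability of $\Psi$ bounds the operator norm of $T_n^{(0)}$, so its variance is $O(n)$. Its mean is

$$2n\operatorname{Re}\operatorname{tr}\Psi(\infty)=\frac n{2\pi}\int_0^{2\pi}\operatorname{tr}(\Psi+\Psi^*)\,d\omega.\qquad■$$

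**Lemma 3.4**

The following hold for all large $n$.

(a) If $m\ge1$ and some $M_{\lambda,m}$ has a positive eigenvalue, then for each fixed $h$ the form $Q_n$ has $h$ eigenvalues at least $\varepsilon_hn^m$.

(b) If $m$ is odd, or if $m\ge1$ and some $M_{\lambda,m}$ has a negative eigenvalue, then $Q_n$ has an eigenvalue at most $-\varepsilon n^m$.

(c) If $\Pi\not\equiv0$, then $\operatorname{Var}\Lambda_n\ge\varepsilon n$.

**Proof**

Choose a grid $\omega_l=\omega_0+2\pi l/n$, $0\le l<n$, such that no $e^{i\omega_l}$ is an eigenvalue of $A$. Take $\xi=0$ and $w_t=n^{-1/2}\sum_la_le^{i\omega_lt}$. Impose the $\dim X$ linear conditions

$$\sum_l(e^{i\omega_l}I-A)^{-1}Ba_l=0.$$

The trajectory from rest is then $X_t=n^{-1/2}\sum_l(e^{i\omega_l}I-A)^{-1}Ba_le^{i\omega_lt}$. By orthogonality,

$$Q_n(v)=\sum_la_l^*\Pi(\omega_l)a_l,\qquad|v|^2=\sum_l|a_l|^2.$$

Suppose the matrices $\Pi(\omega_l)$ together have $h+\dim X$ eigenvalues at least $x$. By the minimax principle, $Q_n$ then has $h$ eigenvalues at least $x$. The same holds with "at most" in place of "at least".

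Near $\lambda=e^{i\theta}$,

$$\Pi(\omega)=(\omega-\theta)^{-m}\big(M_{\lambda,m}+O(|\omega-\theta|)\big).$$

For (a) and (b), use the grid points nearest to $\theta$ on one side, a fixed number of them. When $m$ is odd, choose $\lambda$ with $M_{\lambda,m}\ne0$ and the side that gives a negative eigenvalue.

For (c), $\Pi$ has an eigenvalue of one sign bounded away from zero on some interval. Hence a number of eigenvalues of $Q_n$ proportional to $n$ are bounded away from zero, and (2.5) applies. ■

## 3.3 The Dominance Test

Exactly one of the four cases below occurs. We say that **$k$ dominates $j$** if the corresponding requirement is met.

| Case | Orders | Requirement |
|---|---|---|
| A | $\sigma_n/n^{\max(m,1)}\to\infty$ | $\Delta\succeq0$ |
| B | $m\ge1$ and $\sigma_n=O(n^m)$ | $m$ is even, $\sigma_n=o(n^m)$, and $M_{\lambda,m}\succeq0$ for all $\lambda$ |
| C | $m=0$ and $\sigma_n=n$ | $\Delta\succeq0$ and $\delta\ge0$ |
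| D | $m=0$ and $\sigma_n=o(n)$ | $\delta>0$ |

The test uses only the expansion (3.1), the integral (3.2) and the linear equations (3.3). It does not depend on the initial covariance.

A pair in which $k$ dominates $j$ is called **exceptional** in two situations. The first is case C with $\delta=0$. The second is case A, unless $r>1$ and at least one of the following holds:

(i) $\sigma_n\Delta$ is the only nonzero term of $D_n^*PD_n$ with exponential rate $r$;

(ii) some power $\Theta^N$, $N\ge1$, maps $\ker\Delta$ into itself.

# CHAPTER IV. CONVERGENCE OF THE ESTIMATES

We first treat a single pair, with and without dominance, and then combine the pairs. Condition (c2.1) is assumed throughout.

## 4.1 Pairs with Dominance

**Lemma 4.1**

If $k$ dominates $j$, then $\Pr(\Lambda_n\le\sqrt n)=O(n^{-1/8})$. If in addition the pair is not exceptional, then $\Lambda_n\to\infty$ almost surely.

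**Proof**

*Case D, and case C with $\delta>0$.* By (3.4) and Lemma 3.3, $\Lambda_n\ge\delta n+\rho_n$ for a quadratic polynomial with $\|\rho_n\|_2=O(\sqrt n)$. By (2.3), $\Pr(\Lambda_n\le\delta n/2)\le Ce^{-\varepsilon\sqrt n}$. Both claims follow, the second by the Borel–Cantelli lemma.

*Case B.* Here $m\ge2$ and $\sigma_n\le n^{m-1/2}$. Thus $\Lambda_n=T_n^{(m)}+\rho_n$ with $\|\rho_n\|_2=O(n^{m-1/2})$. Likewise, $Q_n-T_n^{(m)}$ has operator norm $O(n^{m-1/2})$.

The form $T_n^{(m)}$ is nonnegative. By Lemma 3.4(a) and Weyl's inequality, its restriction to real vectors has sixteen eigenvalues at least $\varepsilon n^m$. Therefore

$$\Pr(\Lambda_n\le n^{m-1/4})\le\Pr(\chi^2_{16}\le Cn^{-1/4})+\Pr(|\rho_n|>n^{m-1/4})=O(n^{-2}),$$

and both claims follow.

*Case A, and case C with $\delta=0$.* Here

$$\Lambda_n/\sigma_n=Y_n^*\Delta Y_n+\rho_n,\qquad\|\rho_n\|_2=O(n^{-1/2}). \tag{4.1}$$

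Since $\Delta\succeq0$ and $\Delta\ne0$, Lemma 3.2 gives $\mathbb EY_n^*\Delta Y_n\ge\varepsilon$. By (2.3) and (2.4),

$$\Pr(\Lambda_n\le x\sigma_n)\le C\sqrt x+C\exp\!\big(-x/(C\|\rho_n\|_2)\big). \tag{4.2}$$

Taking $x=n^{-1/4}$ proves the first claim. It remains to prove the second in case A with $r>1$.

Under (i), $\|\rho_n\|_2=O(\gamma^n)$ for some $\gamma$ with $1/r<\gamma<1$. With $x=\gamma^{n/2}$, the right side of (4.2) is summable and $x\sigma_n\to\infty$.

Now assume (ii). The non-explosive diagonal blocks of $D_n^*PD_n$ grow at most polynomially, so these blocks of $\Delta$ vanish. Since $\Delta\succeq0$, it follows that

$$\Delta\text{ vanishes in all non-explosive rows and columns.} \tag{4.3}$$

The explosive part of $Y_n$ is $\Theta^nZ_n$, where

$$Z_n=X_{e,0}+\sum_{s=0}^{n-1}A_e^{-1-s}B_ew_s.$$

This converges almost surely to a Gaussian vector $Z$ with $\mathbb EZZ^*\succ0$. Extend $Z$ by zeros to the other coordinates. For each $n$, the Gaussian vector $\Delta\Theta^nZ$ is not identically zero, so it is almost surely nonzero.

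Because $\Theta$ is unitary, (ii) makes the distance from $\Theta^nZ$ to $\ker\Delta$ periodic in $n$. Hence $\liminf Y_n^*\Delta Y_n>0$ almost surely. Also $\rho_n\to0$ almost surely, by (2.3) and Borel–Cantelli. Now (4.1) gives $\Lambda_n\to\infty$. ■

## 4.2 Pairs without Dominance

Put $\beta_n=\max(\sigma_n,n^m,n)$, except that $\beta_n=\sqrt n$ in case D with $\delta=0$.

**Lemma 4.2**

Suppose that $\Pi\not\equiv0$ and that $k$ does not dominate $j$. Then there is $\varepsilon>0$ such that, for all large $n$,

$$\Pr(\Lambda_n\le-\varepsilon\beta_n)\ge\varepsilon. \tag{4.4}$$

**Proof**

By (3.4) and Lemma 3.3, $\mathbb E\Lambda_n=O(\beta_n)$. By Lemma 2.1, (4.4) therefore holds whenever

$$Q_n\text{ has an eigenvalue at most }-\varepsilon\beta_n. \tag{4.5}$$

The following five situations cover all ways in which the test can fail.

*1. Case A or C with $\Delta\not\succeq0$, or case D with $\delta=0$ and $\sigma_n=\sqrt n$.* In the last of these, $\Delta$ is nonzero and has zero diagonal, because diagonal entries of $D_n^*PD_n$ contain only integer powers of $n$. So in each of them there is $y$ with $y^*\Delta y<0$.

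Choose a bounded input with $Y_n=y$, using Lemma 3.2. The forms $T_n^{(\nu)}$ and $R_n$ have operator norm $o(\sigma_n)$, and $\beta_n=\sigma_n$ for large $n$. This gives (4.5).

*2. Case B with $m$ odd or with some $M_{\lambda,m}\not\succeq0$.* Lemma 3.4(b) gives (4.5).

*3. Case B with $m=2p$ and $\sigma_n=n^m$.* A nonzero entry of $\Delta$ must join two unit coordinates whose levels add up to $2p+1$. Call a unit coordinate *low* if its level is at most $p$, and *high* otherwise. Then $\Delta$ joins only low coordinates to high ones.

Fix $y$, supported on high coordinates, with $\Delta y\ne0$. For a constant $h>1$ put $y'=-h\Delta y$, which is supported on low coordinates. Then

$$(y+y')^*\Delta(y+y')=-2h|\Delta y|^2.$$

Let $v'$ be an input from rest with $Y_n=y$ and $|v'|\le C$. Put $n'=\lceil n/h^2\rceil$. Lemma 3.2, applied on the horizon $n'$, gives an input $v''$ that vanishes before the last $n'$ steps and leads from rest to $X_n=D_ny'$. It satisfies

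$$|v''|\le C|D_{n'}^{-1}D_ny'|\le Ch^{2p-1}|y'|\le Ch^{2p}.$$

By (3.5), the unit signals $u_{\lambda,p}$ produced by $v''$ have norm at most $C(n')^ph^{2p}\le Cn^p$ for large $n$. Those produced by $v'$ obey the same bound. None of these constants depends on $h$. Thus

$$Q_n(v'+v'')\le n^m\big(C-2h|\Delta y|^2+o(1)\big).$$

Fix $h$ large. Since $v'+v''$ stays bounded as $n\to\infty$, (4.5) follows.

*4. Case C or D with $\delta<0$.* Here $\Lambda_n/n=\delta+(\sigma_n/n)Y_n^*\Delta Y_n+o(1)$ in probability. The vector $Y_n$ is zero-mean Gaussian, of fixed dimension and bounded covariance. It therefore lies in any given ball about the origin with probability bounded away from zero. This gives (4.4) directly.

*5. Case D with $\delta=0$ and $\sigma_n=1$.* The eigenvalues of $Q_n$ are bounded and $\mathbb E\Lambda_n=O(\sqrt n)$. By Lemma 3.4(c), the variance of $\Lambda_n$ is of exact order $n$. Diagonalize $Q_n$ and apply Lyapunov's central limit theorem to obtain (4.4). ■

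**Lemma 4.3**

If, in addition to the hypotheses of Lemma 4.2, $r=1$, then $\liminf\Lambda_n=-\infty$ almost surely.

**Proof**

Each fixed column of $Q_n$ has norm $o(\beta_n)$. For the forms $T_n^{(\nu)}$ this follows from Lemma 3.3. For $X_n^*PX_n$ it follows from the last assertion of Lemma 3.2, since $P$ involves no explosive coordinate. The form $X_0^*PX_0$ is bounded.

Let $\mathcal F_N$ be generated by $\xi,w_0,\dots,w_N$, and let $\Lambda_n'$ be $\Lambda_n$ with these variables replaced by zero. Then $(\Lambda_n-\Lambda_n')/\beta_n\to0$ in $L^2$. The same holds conditionally on any fixed values of those variables. Since $\Lambda_n'$ is independent of $\mathcal F_N$, (4.4) gives

$$\liminf_n\Pr(\Lambda_n\le-\varepsilon\beta_n/2\mid\mathcal F_N)\ge\varepsilon.$$

The event that $\Lambda_n\le-\varepsilon\beta_n/2$ infinitely often thus has conditional probability at least $\varepsilon$ given every $\mathcal F_N$. By Lévy's zero–one law it has probability one. ■

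## 4.3 The Convergence Theorem

**Theorem 4.1**

Consider any system (2.1) and any finite model set as in section 2.1, with no stability assumption. Let (c2.1) hold, and fix $k\in S$.

**(I)** Suppose that $k$ dominates every $j\ne k$. Then:

(a) The ML and MAP estimates differ from $k$ with probability $O(n^{-1/8})$. The LS estimate converges to $k$ with mean square error $O(n^{-1/8})$.

(b) If no pair $(k,j)$ is exceptional, all three estimates converge to $k$ almost surely.

(c) In every case they converge to $k$ almost surely along the complement of a random set of times having $O(n^{9/10})$ elements in $[1,n]$.

(d) $\mathbb E\Lambda_n(k;j)\to\infty$ for each $j\ne k$, so $k$ is eventually the model closest in information.

**(II)** Suppose that (c2.2) holds and that $k$ fails to dominate some $j\ne k$. Then none of the three estimates converges to $k$ in probability. If moreover $W_j$ and $W_k$ have no poles outside the closed unit disc, the ML and MAP estimates converge to $k$ with probability zero.

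**Proof**

(I) Call $n$ *bad* if $\Lambda_n(k;j)\le\sqrt n$ for some $j\ne k$. At all other large times, the ML and MAP estimates equal $k$ and $1-\pi_n(k)\le Ce^{-\sqrt n/2}$. The LS estimate is bounded, so Lemma 4.1 gives (a). Its second assertion gives (b).

The expected number of bad times up to $2^i$ is $O(2^{7i/8})$. By Markov's inequality and Borel–Cantelli, their number is almost surely at most $2^{9i/10}$ for large $i$. This gives (c).

By Lemma 2.1, $\Pr(\Lambda_n\le\mathbb E\Lambda_n)\ge1/60$. Together with Lemma 4.1, this forces $\mathbb E\Lambda_n>\sqrt n$ for large $n$, which gives (d).

(II) Lemma 4.2 rules out convergence in probability of the ML and MAP estimates. By Lemma 3.4(c) and (2.4), $|\Lambda_n|\to\infty$ in probability for every pair of distinct models. Hence $\max_i\pi_n(i)\to1$ in probability. The LS estimate therefore differs from the label of the MAP estimate by a quantity tending to zero in probability, and it cannot converge to $k$ either. The last assertion is Lemma 4.3. ■

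**Remarks**

1) The proofs use only (2.2), (c2.1) and the linear generation of the residuals from white Gaussian noise. The predictors may therefore also receive a measured input generated in this way, in open or closed loop.

2) Exponential weighting draws model $j$ with probability proportional to $f_j(z^n)^\eta$. For any fixed $\eta>0$, Lemmas 4.1 and 4.2 give the same criterion for its convergence in probability.

3) If the joint system is stabilizable and has no eigenvalue outside the closed unit disc, reachability may be dropped from (c2.1). The initial state is then a reachable vector plus a vector in the stable subspace. The latter adds a geometrically decaying transient to residuals of at most polynomial growth. This changes $Q_n$ by a form of bounded rank and bounded norm, which is absorbed in $R_n$ and vanishes when $\xi=0$.

# CHAPTER V. PARTICULAR CLASSES OF SYSTEMS

This chapter evaluates the test for several classes and shows by example how it differs from closeness in information. Condition (c2.1) remains in force.

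## 5.1 Explicit Forms of the Test

**Corollary 5.1**

Suppose that all poles of all $W_j$ lie in the open unit disc. Put

$$L_j=\log\det\Sigma_j+\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}W_j^*W_j\,d\omega.$$

If $L_k<L_j$ for all $j\ne k$, the three estimates converge to $k$ almost surely, and the LS estimate also in mean square. Under (c2.2) this condition is necessary.

**Proof**

Every pair is in case D, with $\delta=L_j-L_k$. ■

The sufficiency in Corollary 5.1 is Theorem 5.2 of Baram [1976].

**Corollary 5.2**

Suppose that all poles of $W_j$ and $W_k$ on or outside the unit circle are simple. This holds, for example, when $F_*$ is diagonalizable and the predictors are stable. Then the pair can be exceptional only in case C with $\delta=0$.

**Proof**

If $r=1$, then $\sigma_n\le n$ and case A does not occur. In case A with dominance, (4.3) shows that the leading term comes from blocks joining two explosive poles. These blocks carry no power of $n$, so $\kappa=0$. Since $\kappa$ is the largest exponent at rate $r$, condition (i) holds. ■

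For the next result, let $\varrho\ge1$ be the largest modulus of a pole of $W_j$ or $W_k$. Let $p$ be the highest order at that modulus. Call the poles of this modulus and order the *leading* poles. For leading poles $\lambda,\mu$ put

$$C_{j,\lambda}=\lim_{\zeta\to\lambda}(\zeta-\lambda)^pW_j(\zeta),\qquad N_{\lambda\mu}=C_{j,\lambda}^*C_{j,\mu}-C_{k,\lambda}^*C_{k,\mu}.$$

Define the block matrix

$$\Gamma=\operatorname{diag}(N_{\lambda\lambda})\ \text{ if }\varrho=1,\qquad\Gamma=\Big[\frac{N_{\lambda\mu}}{\bar\lambda\mu-1}\Big]_{\lambda,\mu}\ \text{ if }\varrho>1.$$

The second is a Pick matrix, as in Nevanlinna–Pick interpolation.

**Corollary 5.3**

If $\Gamma\ne0$, then $k$ dominates $j$ if and only if $\Gamma\succeq0$. The pair is then not exceptional if $\varrho=1$, or if $p=1$, or if $\ker\Gamma$ is a direct sum of subspaces of the individual blocks. The last condition holds in particular when there is only one leading pole or $\Gamma$ is nonsingular.

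**Proof**

If $\varrho=1$, then $m=2p$, $M_{\lambda,m}=N_{\lambda\lambda}$ and $\sigma_n\le n^{2p-1}$. This is case B, and the claims follow.

Let $\varrho>1$. In (3.3), take $w=0$ and take $X$ supported on level $p$ of the leading poles, with components $a_\lambda$. The matrix $A$ multiplies $a_\lambda$ by $\lambda$, and the forms $T_n^{(\nu)}$ involve no explosive coordinate. Hence

$$\sum_{\lambda,\mu}a_\lambda^*N_{\lambda\mu}a_\mu=\sum_{\lambda,\mu}(\bar\lambda\mu-1)\,a_\lambda^*P_{(\lambda,p),(\mu,p)}a_\mu.$$

So this part of $P$ is $\Gamma$. The block of $D_n$ at a leading pole is

$$\varrho^nn^{p-1}\Big(\frac{\lambda^{1-p}U^{p-1}}{(p-1)!}+O(1/n)\Big),$$

and all other blocks are of smaller order.

We are therefore in case A, with $\sigma_n=\varrho^{2n}n^{2p-2}$. The matrix $\Delta$ is $\Gamma$ placed on level one, up to congruence by a nonzero scalar in each block. If $p=1$, condition (i) holds. The condition on $\ker\Gamma$ gives (ii) with $N=1$. ■

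## 5.2 Examples

All systems below start from rest.

**Example 5.1** (constant positive information without convergence)

Let $z_t=z_{t-1}+w_t$ be a scalar random walk. Model $k$ is white noise of variance $1$. Model $j$ is a first-order autoregression with coefficient $1/5$ and innovation variance $16/25$. Then $e_{k,t}=z_t$ and $e_{j,t}=z_t+w_t/4$, so

$$\Lambda_n=\tfrac14z_{n-1}^2+\tfrac5{16}\sum_{t<n}w_t^2+2n\log\tfrac45.$$

This is case C, with $\Delta=\frac14$ and $\delta=\frac5{16}+2\log\frac45\approx-0.134$.

Since $\mathbb E\Lambda_n=(\delta+\frac14)n\approx0.116\,n$, every observation carries the same positive information in favor of $k$. Yet neither model dominates the other. By Theorem 4.1(II), the ML and MAP estimates almost surely change value infinitely often. ▲

**Example 5.2** (no learning rate suffices)

Let $x_{t+1}=\lambda x_t+w_t$ in $\mathbb R^2$ be fully observed. Let models $j$ and $k$ have unit noise covariance and transition matrices $\lambda I-\operatorname{diag}(2,0)$ and $\lambda I-\operatorname{diag}(0,1)$, respectively. Then

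$$\mathbb E\Lambda_n=\tfrac32\sum_{t<n}\mathbb E|x_t|^2,$$

so $k$ is strictly closest for every $n\ge2$. But for $\lambda\ge1$ the matrix $\Gamma$ is a positive multiple of $\operatorname{diag}(4,-1)$, and neither model dominates.

For $\lambda=1$, the ML estimate almost surely changes value infinitely often.

For $\lambda=2$, the vector $2^{-t}x_t$ converges almost surely to $(Z_1,Z_2)$, whose components are independent, identically distributed, nondegenerate zero-mean Gaussians. Hence $3\cdot4^{-n}\Lambda_n\to4Z_1^2-Z_2^2$. The ML estimate converges almost surely, and its limit is the farther model $j$ with probability $\frac2\pi\arctan\frac12\approx0.295$.

In both cases $\Pr(\Lambda_n<0)\ge\varepsilon$ for large $n$. Exponential weighting with any learning rates $\eta_n\ge0$ therefore selects $j$ with probability at least $\varepsilon/2$. Thus the dependence on stability noted by Chatzikiriakos and Iannelli [2026] cannot in general be removed for their estimator. ▲

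**Example 5.3** (arithmetic in the exceptional class)

Let $\lambda=2e^{i\theta}$ with $0<\theta<\pi$. From independent scalar noises form

$$y=(\zeta-\lambda)^{-2}(\zeta-\bar\lambda)^{-2}w^{(1)},\qquad y'=(\zeta-2)^{-1}w^{(2)}.$$

Observe $(y_{t+1},y_t,y'_{t+1},y'_t)$ in independent standard white noise. Take two white-noise models, with $\Sigma_k^{-1}=2I$ and $\Sigma_j^{-1}=2I+\operatorname{diag}(1,-1,-1,1)$. The block of $\Pi$ belonging to the measurement noise is nonzero, so (c2.2) holds.

The main terms of (2.2) telescope, giving $\Lambda_n=y_n^2-(y_n')^2+O(n^22^n)$ almost surely. Expanding the impulse responses gives, almost surely,

$$4^{-n}\Lambda_n=\big(\operatorname{Re}[(nZ_1+Z_2)e^{in\theta}]\big)^2-(Z')^2+o(1).$$

Here $Z_1$ and $Z_2$ are complex Gaussian variables determined by $w^{(1)}$. The variable $Z_1$ is a nonzero multiple of $\sum_s\lambda^{-s}w^{(1)}_s$, so it has a density in the plane. The real Gaussian variable $Z'$ is nondegenerate and independent of both.

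For every $\theta$ we thus have $\Lambda_n\to\infty$ in probability. By Lemma 4.2, $k$ dominates $j$.

If $\theta/\pi$ is rational, $\operatorname{Re}(Z_1e^{in\theta})$ takes finitely many values, all nonzero almost surely. The estimates then converge to $k$ almost surely.

If $\theta/\pi$ is irrational, we use Chebyshev's theorem (Hardy and Wright [1979, Theorem 440]). It states that for irrational $\vartheta$ and any real $\alpha$, the number $n\vartheta-\alpha$ is within $3/n$ of an integer for infinitely many positive $n$. Hence $n|\operatorname{Re}(Z_1e^{in\theta})|\le3\pi|Z_1|$ infinitely often. The event $|Z'|>3\pi|Z_1|+|Z_2|$ has positive probability, and on it $\liminf\Lambda_n=-\infty$. Almost sure convergence fails, so the proviso in Theorem 4.1(I)(b) cannot simply be deleted. ▲

# CHAPTER VI. SUGGESTIONS FOR FURTHER RESEARCH

## 6.1 Exceptional Pairs

Theorem 4.1 settles convergence in probability for exceptional pairs, but not almost sure convergence. By Example 5.3, a complete criterion must take account of arithmetic properties of the poles. We also do not claim that the exponents $1/8$ and $9/10$ are optimal.

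## 6.2 Other Initial States and Models

Unreachable initial states are treated only under the conditions of Remark 3 in section 4.3. Time-varying gains, deterministic inputs and infinite model sets are not covered. It would be useful to know how far the decomposition (3.4) extends to them.

# REFERENCES

Baram, Y. [1976]: *Information, Consistent Estimation and Dynamic System Identification*, Report ESL-R-718, M.I.T.

Baram, Y. and Sandell, N. R., Jr. [1978]: "An Information Theoretic Approach to Dynamical Systems Modeling and Identification," IEEE Trans. Automatic Control, Vol. 23, pp. 61–66.

Berk, R. H. [1966]: "Limiting Behavior of Posterior Distributions when the Model is Incorrect," Ann. Math. Statist., Vol. 37, pp. 51–58.

Carbery, A. and Wright, J. [2001]: "Distributional and $L^q$ Norm Inequalities for Polynomials over Convex Bodies in $\mathbb R^n$," Math. Res. Lett., Vol. 8, pp. 233–248.

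Chan, N. H. and Wei, C. Z. [1988]: "Limiting Distributions of Least Squares Estimates of Unstable Autoregressive Processes," Ann. Statist., Vol. 16, pp. 367–401.

Chatzikiriakos, N. and Iannelli, A. [2024]: "Sample Complexity Bounds for Linear System Identification from a Finite Set," IEEE Control Systems Letters, Vol. 8.

Chatzikiriakos, N. and Iannelli, A. [2026]: "Finite-Sample LTI System Identification from a Misspecified Finite Model Set," arXiv:2610.40387.

Douc, R. and Moulines, E. [2012]: "Asymptotic Properties of the Maximum Likelihood Estimation in Misspecified Hidden Markov Models," Ann. Statist., Vol. 40, pp. 2697–2732.

Gray, R. M. [2006]: "Toeplitz and Circulant Matrices: A Review," Found. Trends Commun. Inf. Theory, Vol. 2, pp. 155–239.

Hardy, G. H. and Wright, E. M. [1979]: *An Introduction to the Theory of Numbers*, 5th ed., Oxford University Press.

Hassani, V., Pascoal, A. M. and Aguiar, A. P. [2013]: "Multiple Model Adaptive Estimation for Open Loop Unstable Plants," Proc. European Control Conference.

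Janson, S. [1997]: *Gaussian Hilbert Spaces*, Cambridge University Press.

Lai, T. L. and Wei, C. Z. [1983]: "Asymptotic Properties of General Autoregressive Models and Strong Consistency of Least-Squares Estimates of Their Parameters," J. Multivariate Anal., Vol. 13, pp. 1–23.

Ljung, L. [1978]: "Convergence Analysis of Parametric Identification Methods," IEEE Trans. Automatic Control, Vol. 23, pp. 770–783.

Nielsen, B. [2006]: "Order Determination in General Vector Autoregressions," IMS Lecture Notes Monogr. Ser., Vol. 52; arXiv:math/0702779.

Shalizi, C. R. [2009]: "Dynamics of Bayesian Updating with Dependent Data and Misspecified Models," Electron. J. Statist., Vol. 3, pp. 1039–1074.

Willems, J. C. and Trentelman, H. L. [1998]: "On Quadratic Differential Forms," SIAM J. Control Optim., Vol. 36, pp. 1703–1749.
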